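\documentclass[journal, letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[compress]{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\RS}{\textnormal{REShare}}
\newcommand{\cRS}{\textnormal{c-REShare}}

\begin{document}

\title{Virtual Service Embedding with Non-Decreasing Load: A Short Proof
that REShare is Asymptotically 2-Competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Sharing virtual machines (VMs) among services with different latency
requirements saves fixed costs but wastes computing capacity. The REShare
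algorithm of Einziger, Scalosub, Chiasserini, and Malandrino balances these
effects online, and their main theorem states that it is asymptotically
2-competitive when requests never depart. We give a short, self-contained
proof of this theorem in the original model, where request loads are bounded
away from zero and the optimum obeys the same per-job delay budgets as the
algorithm. We assign each job an explicit weight, adapted from bin packing
with fragile objects. Every feasible VM costs at least the weight it hosts,
and REShare pays twice the total weight plus lower-order terms. The proof
needs neither a comparison with an optimal fractional placement nor an
exchange argument across network layers. It also shows that, in the same
setting, deleting one of REShare's two thresholds yields a cost of at most
$2\,\OPT+O(\sqrt{\OPT})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

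A network operator that receives a service request must assign each virtual
network function (VNF) of the service to a virtual machine (VM), without
knowing which requests will follow. Opening a VM has a fixed cost, which
favors sharing. A shared VM, however, has to run fast enough for its most
urgent job, which favors keeping jobs with different delay budgets apart.

Einziger, Scalosub, Chiasserini, and Malandrino~\cite{reshare} address this
problem with two algorithms. The first, c-REShare($\eps$), lets jobs share a
VM only if their delay budgets fall in the same range, whose width is set by
$\eps$. The second, REShare, halves $\eps$ as the load grows. For requests of
unlimited duration, Theorems~1 and~2 of~\cite{reshare} give these algorithms
asymptotic competitive ratios $2(1+\eps)$ and $2$, respectively. The latter
is the main result of that work.

The analysis in~\cite{reshare}, which is the only earlier one we know of,
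goes through a \emph{shadow} strategy, i.e., an optimal fractional placement
of jobs with relaxed delays. It bounds the load that the algorithm and the
shadow serve at different layers, compares their costs on the remaining load,
and then compares the shadow with the optimum. We show that these three steps
can be replaced by one explicit weight per job.

Our contributions, all for requests that never depart and under the
assumptions of~\cite{reshare} recalled in Sec.~\ref{sec:model}, are as
follows:
\begin{itemize}
\item we show that the total weight is a lower bound on the optimal cost,
accounting at once for fixed costs, proportional costs, and layers;
\item we derive from it the ratio $2(1+\eps)$ of c-REShare($\eps$), with a
smaller additive term and without the shadow;
\item we prove that REShare is asymptotically 2-competitive, using only crude
estimates of the times at which it halves $\eps$, and allowing the input to
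stop at any point;
\item we show that a simpler rule for halving $\eps$ gives an additive error
of the order of the square root of the optimal cost.
\end{itemize}

Sec.~\ref{sec:model} recalls the model and Sec.~\ref{sec:approach} defines
the weights. The proofs are in Secs.~\ref{sec:static}
and~\ref{sec:dynamic}, and rely on no outside result.
Sec.~\ref{sec:examples} gives two examples, Sec.~\ref{sec:related} discusses
earlier work, and Sec.~\ref{sec:conclusions} concludes.

\begin{table}[t]
\centering
\caption{Table of notation}
\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
Symbol & \multicolumn{1}{c|}{Description}\\
\hline\hline
$\sigma$, $|\sigma|$ & request sequence and its length\\ \hline
$\bmu$, $\mu_b$ & maximum speed, and speed of VM $b$\\ \hline
$\kappa^\ell$ & cost of a full-speed VM at layer $\ell$\\ \hline
$s_x$, $c_x$, $\ell_x$ & size, fragility, and highest layer of job $x$\\ \hline
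$P(b)$, $c(b)$ & total size and least fragility on VM $b$\\ \hline
$w_x$, $W(\sigma)$ & weight of job $x$, and total weight\\ \hline
$J_\eps$ & number of latency ranges\\ \hline
$Y_\eps(\sigma)$ & cost of the full VMs of the shadow\\ \hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

We use the model of~\cite{reshare} with unlimited request durations.
Tab.~\ref{tab:notation} lists the main symbols.

{\bf Services.}
There is a finite set $\Vc$ of VNFs, and VNF $v$ has complexity
$\theta_v>0$. Requests arrive one at a time. Request $r$ has a nonempty set
$\Vc_r\subseteq\Vc$ of VNFs, a delay target $D_r$, and a load
$\lambda_r\geq\lambda_{\min}$, where $\lambda_{\min}>0$ is known in advance.
Each pair $(r,v)$ with $v\in\Vc_r$ is a \emph{job}, to be placed on a VM that
runs $v$. Jobs do not migrate.

{\bf Network system.}
The network has $n$ nodes, arranged in layers $0,\dots,L$. A node can host
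any number of VMs. Each VM $b$ runs one VNF at an adjustable speed
$\mu_b\leq\bmu$, where $\bmu>\lambda_{\min}$. We write $\ell(\cdot)$ for the
layer of a node or VM.

{\bf Latency.}
A VM $b$ that runs $v$ with total load $\Lambda(b)$ needs
$\mu_b>\theta_v\Lambda(b)$, and delays each of its jobs by
$1/(\mu_b-\theta_v\Lambda(b))$. The latency of a request is the sum of the
delays of its jobs, plus a forwarding latency $d_\ell$. Here $\ell$ is the
highest layer the request uses, and $d_\ell$ increases with $\ell$.

The least possible delay of job $(r,v)$ is
$M_{r,v}=1/(\bmu-\theta_v\lambda_r)$. Let $\ell^*(r)$ be the highest layer
$\ell$ with $d_\ell+\sum_{v\in\Vc_r}M_{r,v}\leq D_r$. Every request is
assumed to be servable, so $M_{r,v}>0$ and $\ell^*(r)$ exists. The \emph{fair
delay allocation} of job $(r,v)$ is
\[
D_r^v=\frac{M_{r,v}}{\sum_{u\in\Vc_r}M_{r,u}}
\bigl(D_r-d_{\ell^*(r)}\bigr)\;\geq\;M_{r,v}.
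\]
As in~\cite{reshare}, a \emph{feasible} deployment must meet both the targets
$D_r$ and the allocations $D_r^v$. A job placed above $\ell^*(r)$ makes $r$
miss its target, while the allocations of $r$ add up to
$D_r-d_{\ell^*(r)}$. Hence, a deployment is feasible exactly when each job
$(r,v)$ is at a layer at most $\ell^*(r)$ and has delay at most $D_r^v$.

{\bf Cost.}
A VM $b$ at layer $\ell$ costs $\kappa_f^\ell+\kappa_p^\ell\mu_b$, where both
coefficients are positive and decrease with $\ell$. We set
$\kappa^\ell=\kappa_f^\ell+\kappa_p^\ell\bmu$.

\subsection{Problem formulation}

Let $\phi(A,\sigma)$ be the total cost of the VMs of algorithm $A$ after a
finite request sequence $\sigma$, and let $\phi(\OPT,\sigma)$ be the least
cost of a feasible deployment of $\sigma$. Algorithm $A$ is
\emph{asymptotically $\rho$-competitive} if, for every $\delta>0$, there is a
constant $A_\delta$ such that, for all $\sigma$,
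\[
\phi(A,\sigma)\leq(\rho+\delta)\,\phi(\OPT,\sigma)+A_\delta .
\]
Thus, the worst-case ratio has upper limit at most $\rho$ as the optimal cost
grows. Constants, including those in $O(\cdot)$, may depend on the system
parameters and on the initial value $\eps^*$ used by REShare, but never on
$\sigma$.

\section{Approach and Main Results}\label{sec:approach}

We first restate the delay constraints as packing constraints. For a job
$x=(r,v)$, set $\ell_x=\ell^*(r)$ and define its \emph{size} and
\emph{fragility} as
\[
s_x=\theta_v\lambda_r,\qquad c_x=\bmu-1/D_r^v .
\]
With $s_{\min}=\lambda_{\min}\min_v\theta_v$, the inequality
$D_r^v\geq M_{r,v}$ gives
\begin{equation}\label{eq:sizes}
s_{\min}\leq s_x\leq c_x<\bmu .
\end{equation}
Let $P(b)$ be the total size of the jobs on VM $b$, and $c(b)$ their least
fragility. These jobs meet their allocations exactly when
\begin{equation}\label{eq:speed}
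\mu_b\geq P(b)+\bmu-c(b).
\end{equation}
Since $\mu_b\leq\bmu$, jobs of one VNF \emph{fit} together on a VM exactly
when $P(b)\leq c(b)$. This is the constraint of bin packing with fragile
objects~\cite{bansal}.

We give job $x$ the \emph{weight}
\[
w_x=\kappa^{\ell_x}\,\frac{s_x}{c_x},
\]
and let $W(\sigma)$ be the total weight of the jobs of $\sigma$. Set
$\alpha=\kappa^Ls_{\min}/\bmu$ and $\beta=\kappa^0|\Vc|$. A request has
between $1$ and $|\Vc|$ jobs, so \eqref{eq:sizes} gives
\begin{equation}\label{eq:linear}
\alpha|\sigma|\leq W(\sigma)\leq\beta|\sigma| .
\end{equation}

We show that any feasible deployment costs at least $W$, whereas
c-REShare($\eps$) pays at most $2(1+\eps)W$ plus one VM per node, VNF, and
latency range. This proves the ratio $2(1+\eps)$
(Theorem~\ref{thm:static}). Since $W$ is additive and does not depend on
$\eps$, the same bound can be summed over the intervals in which REShare
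keeps $\eps$ fixed. The ratio $2$ (Theorem~\ref{thm:main}) follows because
$\eps$ tends to zero, but does so slowly enough for the extra VMs to be
negligible.

\section{The c-REShare($\eps$) Strategy}\label{sec:static}

\subsection{Algorithm description}

Let $a_j=\lambda_{\min}(1+\eps)^j$. Job $x$ belongs to \emph{range} $j$ if
$a_j<c_x\leq a_{j+1}$, except that $c_x=a_0$ belongs to range $0$. These are
the latency ranges $L_j$ of~\cite{reshare}, written in terms of fragility.
Only the ranges with $j\geq0$ and $a_{j+1}<\bmu$ are listed there, and they
may miss the smallest and largest fragilities. We let $j$ be any integer,
which changes nothing on inputs that the listed ranges cover. By
\eqref{eq:sizes}, the number $J_\eps$ of ranges that can occur satisfies
\begin{equation}\label{eq:ranges}
J_\eps\leq 2+\log_{1+\eps}(\bmu/s_{\min}).
\end{equation}

A \emph{group} is a triple $g=(i,v,j)$ of a node, a VNF, and a range, and its
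layer is $\ell(g)=\ell(i)$. One full-speed VM for every group costs
$KJ_\eps$ in total, where $K=|\Vc|\sum_i\kappa^{\ell(i)}$.

Alg.~\ref{alg:static} packs each group separately. Its output is feasible,
since by \eqref{eq:sizes} a job always fits on a new VM.

\begin{algorithm}[t]
\caption{c-REShare($\eps$)~\cite{reshare}, on arrival of request $r$}
\label{alg:static}
\begin{algorithmic}[1]
\State $i\gets$ a least-loaded node at layer $\ell^*(r)$
\For{each job $x=(r,v)$}
  \State $j\gets$ the range of $x$
  \If{$x$ fits on some VM of group $(i,v,j)$}
    \State place $x$ on the most loaded such VM $b$
  \Else
    \State place $x$ on a new VM $b$ of group $(i,v,j)$
  \EndIf
  \State $\mu_b\gets P(b)+\bmu-c(b)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Competitive ratio analysis}

We start with the lower bound.

\begin{lemma}\label{lem:lower}
For every $\sigma$, $W(\sigma)\leq\phi(\OPT,\sigma)$.
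\end{lemma}
\begin{proof}
Take a nonempty VM $b$ of a feasible deployment, at layer $\ell$, and let
$f=P(b)/c(b)\leq1$. By \eqref{eq:speed},
\[
\mu_b\geq f\,c(b)+\bigl(\bmu-c(b)\bigr)\geq f\bmu .
\]
Hence the cost of $b$ is
\[
\kappa_f^\ell+\kappa_p^\ell\mu_b\;\geq\; f\kappa^\ell
=\sum_{x\in b}\kappa^\ell\frac{s_x}{c(b)}\;\geq\;\sum_{x\in b}w_x ,
\]
because $\ell\leq\ell_x$ and $c(b)\leq c_x$ for all $x\in b$. Summing over
the VMs proves the claim.
\end{proof}

The upper bound is the classical count of half-empty bins, applied to
weights.

\begin{lemma}\label{lem:upper}
For every $\eps>0$ and every $\sigma$,
\[
\phi(\cRS(\eps),\sigma)\leq2(1+\eps)W(\sigma)+KJ_\eps .
\]
\end{lemma}
\begin{proof}
Fix a group, with layer $\ell$ and range $j$. Each of its jobs has
$\ell_x=\ell$ and $a_j\leq c_x\leq(1+\eps)a_j$, and each of its VMs costs at
most $\kappa^\ell$. Call a VM \emph{light} if its final total size is at most
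$a_j/2$.

The group has at most one light VM. If it had two, the job that opened the
later one would have fit on the earlier one. The light VMs of all groups
therefore cost at most $KJ_\eps$.

Any other VM of the group hosts weight at least
\[
\kappa^\ell\,\frac{a_j/2}{(1+\eps)a_j}=\frac{\kappa^\ell}{2(1+\eps)},
\]
so it costs at most $2(1+\eps)$ times the weight it hosts.
\end{proof}

Together, the two lemmas give the following.

\begin{theorem}\label{thm:static}
When requests never depart, for every $\eps>0$ and every $\sigma$,
\[
\phi(\cRS(\eps),\sigma)\leq2(1+\eps)\,\phi(\OPT,\sigma)+KJ_\eps .
\]
In particular, c-REShare($\eps$) is asymptotically
$2(1+\eps)$-competitive.
\end{theorem}

\section{Dynamically Adjusting $\eps$: REShare}\label{sec:dynamic}

\subsection{Algorithm description}

REShare decides when to halve $\eps$ by simulating the shadow strategy. The
shadow raises the fragility of each job in range $j$ to
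$\min\{a_{j+1},\bmu\}$ and assigns the job to a node. It may then split the
job among the VMs of its group. It picks a cheapest placement of this kind
and, as in~\cite{reshare}, leaves at most one VM per group partly filled.
This is free of charge, since by \eqref{eq:speed} the cost of a group depends
only on its total size and its number of VMs.

Let $P_g$ be the total size that the shadow assigns to group $g$, and $u_g$
the raised fragility of that group. A \emph{full} VM holds size $u_g$ and
runs at speed $\bmu$, so the full VMs cost
\begin{equation}\label{eq:shadow}
Y_\eps(\sigma)=\sum_g\kappa^{\ell(g)}\lfloor P_g/u_g\rfloor .
\end{equation}
We use only this formula. It will not matter how the shadow chooses nodes.

REShare splits the input into consecutive \emph{intervals}
$\sigma_1,\sigma_2,\dots$, as in Alg.~\ref{alg:dynamic}. In interval $h$, it
runs fresh copies of c-REShare and of the shadow with
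$\eps_h=\eps^*/2^{h-1}$, where $\eps^*>0$. VMs of earlier intervals keep
running but receive no new jobs. The interval ends as soon as its shadow cost
reaches both thresholds
\[
C_h=\frac{Z}{\eps_h\log(1+\eps_h)},\quad
S_h=\frac1{\eps_h}\sum_{p<h}(2+3\eps_p)Y_{\eps_p}(\sigma_p).
\]
In~\cite{reshare},
$Z=[(2n+2)(1+\eps^*)+1]K\log(\bmu/\lambda_{\min})$; any constant $Z>0$ will do
for us. The rule of~\cite{reshare} that increases $\eps$ is triggered only by
departures, so we omit it.

\begin{algorithm}[t]
\caption{REShare~\cite{reshare}, without departures}
\label{alg:dynamic}
\begin{algorithmic}[1]
\State $h\gets1$; all $\sigma_h$ are initially empty
\For{each arriving request $r$}
  \State append $r$ to $\sigma_h$
  \State serve $r$ with the $h$-th copy, c-REShare($\eps_h$)
  \If{$Y_{\eps_h}(\sigma_h)\geq\max\{C_h,S_h\}$}
    \State $h\gets h+1$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

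\subsection{Competitive ratio analysis}

Since $\eps_h/(1+\eps^*)\leq\ln(1+\eps_h)\leq\eps_h$, the definition of $C_h$
and \eqref{eq:ranges} give
\begin{equation}\label{eq:orders}
J_{\eps_h}=O(2^h),\qquad C_h=\Theta(4^h).
\end{equation}
We first observe that the shadow cost is, up to constants, a count of
requests.

\begin{lemma}\label{lem:shadow}
For every $\eps>0$ and every $\sigma$,
\[
\alpha|\sigma|-KJ_\eps\leq Y_\eps(\sigma)\leq\beta|\sigma| .
\]
\end{lemma}
\begin{proof}
A job $x$ in group $g$ has $s_{\min}\leq s_x\leq u_g\leq\bmu$, so it adds
between $s_{\min}/\bmu$ and $1$ to $P_g/u_g$. Without the floors, the sum in
\eqref{eq:shadow} thus lies between $\alpha|\sigma|$ and $\beta|\sigma|$. The
floors lower it by at most $KJ_\eps$.
\end{proof}

Now let $\sigma$ consist of $m\geq1$ requests. Let
$\sigma_1,\dots,\sigma_k$ be its nonempty intervals, of which the last may be
unfinished, and let $m_h=|\sigma_h|$, with $m_h=0$ for $h>k$. The next lemma
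says that $\eps$ decreases slowly but cannot stall.

\begin{lemma}\label{lem:intervals}
(i) $2^k=O(\sqrt m)$.
(ii) For every $h$, there is a constant $B_h$, independent of $\sigma$, with
$m_1+\dots+m_h\leq B_h$.
\end{lemma}
\begin{proof}
(i) The case $k=1$ is trivial. Otherwise, interval $k-1$ has ended, so
$C_{k-1}\leq Y_{\eps_{k-1}}(\sigma_{k-1})\leq\beta m$ by
Lemma~\ref{lem:shadow}. Then \eqref{eq:orders} gives $4^k=O(m)$.

(ii) We use induction on $h$, with $B_0=0$. Suppose $m_h\geq1$. Interval $h$
had not ended after its first $m_h-1$ requests, so by Lemma~\ref{lem:shadow},
\begin{equation}\label{eq:length}
\alpha(m_h-1)-KJ_{\eps_h}<\max\{C_h,S_h\}.
\end{equation}
The same lemma gives $S_h\leq(2+3\eps^*)\beta B_{h-1}/\eps_h$. Hence $m_h$
has a bound independent of $\sigma$, and we add this bound to $B_{h-1}$ to
get $B_h$.
\end{proof}

\begin{theorem}\label{thm:main}
When requests never depart, REShare is asymptotically 2-competitive, for
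every initial value $\eps^*>0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:upper} to each interval and sum. We have
$W(\sigma_h)\leq\beta m_h$ by \eqref{eq:linear}, and
$\sum_{h\leq k}KJ_{\eps_h}=O(2^k)=O(\sqrt m)$ by \eqref{eq:orders} and
Lemma~\ref{lem:intervals}(i). Therefore,
\begin{equation}\label{eq:total}
\phi(\RS,\sigma)\leq2W(\sigma)+2\beta\sum_{h=1}^k\eps_hm_h+O(\sqrt m).
\end{equation}
Given $\delta>0$, choose $H$ with $2\beta\eps_H\leq\alpha\delta/2$. By
Lemma~\ref{lem:intervals}(ii),
\[
\sum_{h=1}^k\eps_hm_h\leq\eps^*B_H+\eps_Hm .
\]
Also, the term $O(\sqrt m)$ is at most $\alpha\delta m/2+O(1/\delta)$. So,
for a constant $A_\delta$ independent of $\sigma$,
\[
\phi(\RS,\sigma)\leq2W(\sigma)+\delta\alpha m+A_\delta .
\]
Finally, $\alpha m\leq W(\sigma)\leq\phi(\OPT,\sigma)$ by \eqref{eq:linear}
and Lemma~\ref{lem:lower}.
\end{proof}

The threshold $S_h$ was of no help in this proof, and deleting it gives an
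explicit error term.

\begin{corollary}\label{cor:sqrt}
When requests never depart, the variant of REShare that ends interval $h$ as
soon as $Y_{\eps_h}(\sigma_h)\geq C_h$ costs at most
$2\phi(\OPT,\sigma)+O\bigl(\sqrt{\phi(\OPT,\sigma)}\bigr)$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:intervals}(i) and \eqref{eq:total} hold unchanged, and
\eqref{eq:length} holds with $C_h$ on the right. Thus $m_h=O(4^h)$ and
$\sum_h\eps_hm_h=O(2^k)=O(\sqrt m)$. As before,
$\alpha m\leq W(\sigma)\leq\phi(\OPT,\sigma)$.
\end{proof}

{\bf Indexing of the ranges.}
The pseudocode of~\cite{reshare} computes the range of a job as
$\lfloor\log_{1+\eps}D_r^v\rfloor$. This differs from the ranges $L_j$ used
in its analysis, and in ours. Theorem~\ref{thm:main} also holds if jobs are
packed by that index, provided the delay targets are bounded above, as they
are for a finite set of services. Indeed, as $D_r^v>1/\bmu$, there are then
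$O(1/\eps)$ ranges for $\eps\leq\eps^*$. Fragilities in one range differ by
less than $\eps\bmu$, hence by a factor of at most $1+\eps\bmu/s_{\min}$. The
proof of Lemma~\ref{lem:upper}, with $a_j$ replaced by the least fragility in
the group, gives the bound $2(1+O(\eps))W+O(1/\eps)$. Only the constants
change in the proof of Theorem~\ref{thm:main}.

\section{Examples}\label{sec:examples}

The following examples are not needed for the proofs. Both have a single VNF,
with $\theta_v=1$.

{\bf The shadow cost can exceed the optimum.}
The analysis in~\cite{reshare} uses the inequality
$Y_\eps(\sigma)\leq\phi(\OPT,\sigma)$, called the relaxation property there.
It can fail, because the optimum may mix ranges and the shadow may not.

Take $\bmu=10$, $\lambda_{\min}=\eps=1$, and two layers with $d_0=0$ and
$d_1=1$. Let $(\kappa_f^0,\kappa_p^0)=(5,0.02)$ and
$(\kappa_f^1,\kappa_p^1)=(1,0.01)$. Four requests, with $(\lambda_r,D_r)$
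equal to $(1,\frac16)$, $(3,\frac76)$, $(1,\frac12)$, and $(7,\frac32)$, yield
jobs with $(s_x,c_x,\ell_x)$ equal to
\[
(1,4,0),\quad(3,4,1),\quad(1,8,0),\quad(7,8,1).
\]
The shadow needs a layer-0 VM for each of the two ranges. Adding the larger
job of the range to that VM is cheaper than opening another, and fills it.
So $Y_\eps=2\kappa^0=10.4$. However, the two unit jobs fit on one layer-0 VM
and the other two jobs can run alone at layer~1, at a total cost of at most
$\kappa^0+2\kappa^1=7.4$. Lemma~\ref{lem:lower} takes the place of this
property in our proof.

{\bf The constant 2 is tight for REShare.}
Let the top layer have two nodes, let $\bmu>4\lambda_{\min}$, and allow
arbitrary delay targets. Choose $t$ distinct numbers in
$[\lambda_{\min},2\lambda_{\min}]$. For each such number $\lambda$, issue two
consecutive requests with load $\lambda$ and target $d_L+1/(\bmu-2\lambda)$.
Their jobs have size $\lambda$ and fragility $2\lambda$, so the optimum pays
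at most $\kappa^L$ per pair.

Load balancing sends the two jobs of each pair to different nodes. Jobs of
different pairs never fit together, since
$\lambda+\lambda'>2\min\{\lambda,\lambda'\}$. REShare therefore opens $2t$
VMs, each with speed at least $\bmu-2\lambda_{\min}$. Its ratio is at least
$2(1-2\lambda_{\min}/\bmu)$ for every $t$, so no constant below $2$ holds for
all systems.

\section{Related Work}\label{sec:related}

The model, both algorithms, and their competitive ratios are due to Einziger
\emph{et al.}~\cite{reshare}. Tab.~\ref{tab:comparison} compares the two
analyses. The count of light VMs in Lemma~\ref{lem:upper} is common to both
(see Lemma~4 of~\cite{reshare}). It is the standard argument for Any Fit bin
packing~\cite{johnson}, and a similar load bound appears in the analysis of
FlexShare~\cite{flexshare}. Weight functions are likewise a classical tool in
bin packing~\cite{jdugg}.

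\begin{table}[t]
\centering
\caption{Comparison of the two analyses}
\label{tab:comparison}
\footnotesize
\begin{tabularx}{\columnwidth}{|l|X|X|}
\hline
Step & In~\cite{reshare} & Here\\
\hline\hline
Lower bound & full VMs of the shadow & total weight\\ \hline
Layers & pigeonhole and exchange argument on an optimal shadow &
$\kappa^\ell\geq\kappa^{\ell_x}$ for $\ell\leq\ell_x$\\ \hline
Additive term & $(2n+2)(1+\eps)+1$ VMs per group & one VM per group\\ \hline
Varying $\eps$ & earlier intervals charged to the last one, using thresholds
reached at its end & one sum over all intervals, finished or not\\ \hline
\end{tabularx}
\end{table}

Bin packing with fragile objects was introduced by Bansal, Liu, and
Sankar~\cite{bansal}, who gave an offline 2-approximation. Chan
\emph{et al.}~\cite{chan} studied the online problem, including the case of a
bounded ratio between fragilities; grouping items of similar fragility is an
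idea from that setting. The bound $\sum_xs_x/c_x$ on the number of bins is
also known in this literature; see Clautiaux \emph{et al.}~\cite{clautiaux}.
These works count identical bins. What we add is the observation that the
same quantity, suitably priced, also accounts for speed-dependent costs and
for layers, together with the resulting analysis of REShare.

\section{Conclusions and Future Work}\label{sec:conclusions}

For requests that never depart, we derived both competitive ratios
of~\cite{reshare} from one weight per job. The shadow strategy enters only as
a rough counter of requests, and its optimality is never used.

Like the original theorem, our guarantee does not cover departures.
Lemma~\ref{lem:lower} still applies to the requests present at any instant,
but departures can leave many light VMs in one group. A natural next question
is how much migration is needed to keep the ratio $2$ in that case.

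\end{document}
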